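# An information bound for inequality indices and its exact value for the generalised Pareto distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a shape parameter can be estimated from a large independent sample by an inequality index, that is, by an arbitrary statistic that respects the Lorenz order. For regular star-ordered families with finite variance, the Fisher information is replaced by the squared norm of a projection of the score onto the convex functions. The bound is sharp. It agrees with the classical one if and only if the efficient score is convex.

Then, we evaluate the bound for the Generalised Pareto Distribution (GPD), the limit of the Gini-stable process, parametrised by its Gini index $G$. An asymptotically efficient inequality index exists if and only if $4/9\le G\le 1/2$.

For every $G<2/3$, which is the finite-variance range, we find the least asymptotic variance of an index. One sequence of indices attains it at all these $G$ simultaneously. The sample Gini index never attains it, whereas for $G<2/5$ the share of the single largest item does.

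## 1. Introduction

The concentration of citations, incomes or other resources is usually reported through an inequality index. The basic requirement on such an index is the Pigou–Dalton principle: a transfer from the poorer to the richer must not lower its value. When a family of Lorenz curves is totally ordered by one parameter, an index also serves as an estimator of that parameter.

The Gini-stable model of Bertoli-Barsotti et al. (2024a) is of this kind. Its curves are ordered by $G$ and converge to those of the GPD. Its authors fit it with the sample Gini index, which they find almost as good as least squares. In a sequel, they show that within the model several popular indices are functions of one another (Bertoli-Barsotti et al., 2024b). Their process is deterministic. Here we sample from its limiting distribution and ask how much could be gained by replacing the Gini index with *any other* inequality index.

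Earlier work concerns either particular estimators or all estimators. Hosking and Wallis (1987) computed the variance of the Gini-based estimator of the GPD shape, which is their probability-weighted moment estimator. Their formulae also show that the coefficient of variation is efficient at $G=1/2$. Maximum likelihood was analysed by Smith (1985, 1987). Cowell and Victoria-Feser (1996) studied the lack of robustness of inequality indices, and Fontanari et al. (2018) the sample Gini index under infinite variance. Beare and Kaji (2026) prove that, under finite variance, the sample Gini index is efficient in the nonparametric model. We know of no published sharp variance bound over all Lorenz-monotone statistics in a parametric family.

In Section 3, we prove such a bound for regular star-ordered families, assuming no smoothness or additivity of the statistic. In Section 4, we evaluate it for the GPD and find that the answer changes form at $G=2/5$, $4/9$, $1/2$ and $2/3$.

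Two ingredients have precedents. Samples from star-ordered distributions can be coupled so as to be Lorenz-ordered (Marshall et al., 1967; see also Lando et al., 2021). Cones of scores occur in information bounds (van der Vaart, 1989), and Feng et al. (2024) project a score onto the monotone functions to find the best convex M-estimator in regression. Their optimum is over estimators of a prescribed form. To cover arbitrary indices, we construct a perturbation that makes the *realised sample* more unequal while cancelling part of the evidence about the parameter.

## 2. Preliminaries

### 2.1. Lorenz order and inequality indices

Let $\wp_+^{(N)}$ consist of the vectors $\boldsymbol p$ with $p_1\ge\dots\ge p_N>0$ and $\sum_i p_i=1$. We write $\boldsymbol p\le_L\boldsymbol p'$ if $\sum_{i\le j}p_i\le\sum_{i\le j}p'_i$ for all $j$. Equivalently, the Lorenz curves satisfy $L^{\boldsymbol p}\ge L^{\boldsymbol p'}$.

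An *index* is any Borel function $T_N:\wp_+^{(N)}\to\mathbb R$ that is nondecreasing with respect to $\le_L$. Examples include the Gini index

$$\mathcal G(\boldsymbol p)=\frac1{N-1}\sum_{i<j}|p_i-p_j|,$$

the top shares, and $\sum_i\phi(p_i)$ for convex $\phi$ (Marshall et al., 2011). Nondecreasing Borel functions of indices are again indices.

**Example 1.** Let $L^{(G)}$ be Lorenz curves that are continuous and nonincreasing in $G$ on a compact interval, such as the Gini-stable ones. For $G_1<G_2$, the difference $\|L-L^{(G_1)}\|_2^2-\|L-L^{(G_2)}\|_2^2$ can only grow when $L$ is lowered. Hence, the largest least-squares estimate of $G$ is an index. Our bounds therefore cover both fitting methods of Bertoli-Barsotti et al. (2024a).

### 2.2. The sampling model

Let $Z$ be standard exponential and $X_\theta=q_\theta(Z)$, where $\theta$ ranges over an open interval $\Theta$. We assume that $q_\theta(z)$ is positive and smooth in $(\theta,z)$, with $\partial_zq_\theta>0$. Let $f_\theta$ be the density of $X_\theta$. Under $P_\theta$, the vector $\boldsymbol p$ is obtained by ordering and normalising $N$ independent copies of $X_\theta$.

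Fix $\rho\in\Theta$. Write $X=X_\rho$, $f=f_\rho$, $m=EX$, and let $D$ be the open interval $q_\rho((0,\infty))$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(f)$. The family has *score* $s$ at $\rho$ if

$$(\sqrt{f_\theta}-\sqrt f)/(\theta-\rho)\to\tfrac12s\sqrt f\quad\text{in }L^2(dx)\text{ as }\theta\to\rho.$$

A *rescaling* multiplies $q_\theta$, for $\theta$ near $\rho$, by a smooth positive function of $\theta$ equal to 1 at $\rho$. It leaves $P_\theta$ unchanged but alters the score.

We use three conditions, in which $U\subset\Theta$ is an arbitrary compact set.

- **(A) Star order.** The function $g_\theta(z)=\partial_\theta\log q_\theta(z)$ is strictly increasing in $z$, and $E\sup_{U}q_\theta(Z)<\infty$.
- **(B) Finite variance.** $E\sup_Uq_\theta(Z)^2<\infty$ and $E\sup_U|\partial_\theta q_\theta(Z)|<\infty$.
- **(C) Regularity.** The scale family $e^\eta X$ has a score $s_0$ at $\eta=0$. For every real $\lambda$, the rescaling $e^{\lambda(\theta-\rho)}q_\theta$ has the score $s+\lambda s_0$.

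Under (C), the *efficient score* $s_{\rm eff}$ is the function $s+\lambda s_0$ orthogonal to $s_0$.

### 2.3. Attainable variances

Let $\Phi$ be the standard normal CDF. Statistics $T_N(\boldsymbol p)$ *attain the variance $v$ at $\rho$* if

$$\liminf_{N\to\infty}P_{\theta_N}\big(\sqrt N|T_N-\theta_N|<c\big)\ge2\Phi(c/\sqrt v)-1$$

for all $c>0$ and all $\theta_N=\rho+O(N^{-1/2})$. As usual, the moving parameter rules out estimators that merely guess $\rho$.

Let $V$ be the infimum of the variances attained by arbitrary statistics, and $V_L$ the infimum for indices, with $\inf\emptyset=\infty$. A sequence that attains $V$ is *efficient*. The classical bound is $V\ge\|s\|^{-2}$ (Hájek, 1972).

## 3. The information bound for inequality indices

### 3.1. The lower bound

Let $\mathcal C$ be the closed cone of functions in $L^2(f)$ that are convex on $D$, and let $\Pi$ be the nearest-point projection onto $\mathcal C$. Thus, $\psi=\Pi s$ if and only if

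$$\psi\in\mathcal C,\qquad\langle s-\psi,\psi\rangle=0,\qquad\langle s-\psi,\phi\rangle\le0\ \text{ for all }\phi\in\mathcal C.\tag{1}$$

**Proposition 1.** *Assume (A), and let $s$ be the score of the family or of any rescaling. Put $\theta_h=\rho+h/\sqrt N$. For every sequence of indices $T_N$, the following hold.*

*(i) For all $h\in\mathbb R$, $d>0$ and thresholds $t_N$,*

$$\limsup_N\big[P_{\theta_{h+d}}(T_N>t_N)-P_{\theta_h}(T_N>t_N)\big]\le2\Phi(d\|\Pi s\|/2)-1.$$

*(ii) For all $c,H>0$,*

$$\limsup_N\ \inf_{|h|\le H}P_{\theta_h}\big(\sqrt N|T_N-\theta_h|<c\big)\le2\Phi(c\|\Pi s\|)-1+c/H.$$

*In particular, $V_L\ge\|\Pi s\|^{-2}$.*

**Proof.** See Appendix A.1. □

### 3.2. Sharpness of the bound

**Proposition 2.** *Assume (A)–(C). Then*

$$\frac1{V_L}=\min_{\lambda\in\mathbb R}\|\Pi(s+\lambda s_0)\|^2,\qquad\frac1V=\|s_{\rm eff}\|^2.\tag{2}$$

*The minimisers are exactly the $\lambda$ for which $\Pi(s+\lambda s_0)\perp s_0$. Variances arbitrarily close to $V_L$ are attained by nondecreasing functions of additive indices $N^{-1}\sum_i\phi(mNp_i)$ with convex $\phi$. Moreover, $V_L=V$ if and only if $s_{\rm eff}$ is convex.*

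**Proof.** See Appendices A.2 and A.3. □

**Example 2.** The lognormal family, with $\log X_\theta\sim\mathrm N(0,\theta^2)$, satisfies (A)–(C). Its efficient score is $(\log^2x-\rho^2)/\rho^3$, which is not convex. The usual estimator, based on the variance of logarithms, is known to violate the Lorenz order (Foster & Ok, 1999). Proposition 2 shows that no efficient sequence of estimators can respect it, at any parameter value.

## 4. The case of the generalised Pareto distribution

### 4.1. The least variance of an index

The GPD is given by $q_\theta(z)=(e^{\theta z}-1)/\theta$ for $\theta<1$, with $q_0(z)=z$. Its Gini index is $1/(2-\theta)$, so we put $\rho=2-1/G$. The variances below refer to $\rho$; multiplying them by $G^4$ gives those for $G$.

For $\rho\ne0$, let

$$Y=1+\rho X=e^{\rho Z},\qquad\ell_b(y)=\log y+b/y.$$

Suppose that $0<|\rho|<1/2$ and that $t$ lies inside the range of $Y$. As shown in Appendix A.4, there is a unique $b=b(t)$ for which the least-squares line of $\ell_b(Y)$ on $Y$, given $Y>t$, meets $\ell_b$ at $t$. Let $\psi_t$ equal $\ell_{b(t)}$ to the left of $t$ and this line to the right.

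**Proposition 3.** *For the GPD, $V=\rho^2$ if $G\le2/5$, and $V=(1+\rho)^2$ if $G>2/5$. The value of $V_L$ is as follows.*

*(i) Case $0<G\le2/5$:*

$$V_L=\frac{\rho^2(1-\rho)^2}{1-2\rho}.$$

*(ii) Case $2/5<G<4/9$: there is $t\in(0,1)$ with $\operatorname{Cov}(\psi_t(Y),1/Y)=0$, and for any such $t$,*

$$V_L=\rho^4/\operatorname{Var}\psi_t(Y).$$

*(iii) Case $4/9\le G\le1/2$: $V_L=(1+\rho)^2$.*

*(iv) Case $1/2<G<2/3$:*

$$\frac V{V_L}=1-\frac{2\rho^2t^{-1/\rho}\,\big(1+\rho-2\rho^2t^{-2-1/\rho}\big)}{(1-\rho)^2(1+2\rho)},\tag{3}$$

*where $t$ is the unique root in $(1,\infty)$ of*

$$(1+\rho)t+4\rho^3t^{-1-1/\rho}=2(1-\rho)(1+2\rho).\tag{4}$$

*(v) Case $2/3\le G<1$: $V_L=\infty$.*

*The equality $V_L=V$ holds only in case (iii).*

**Proof.** See Appendix A.4. □

The additive indices of Proposition 2 are tuned to one parameter value. This dependence can be removed.

**Proposition 4.** *For the GPD, there is one sequence of indices that attains $V_L$ at every $G\in(0,2/3)$. Consequently, an efficient sequence of indices exists at $G$ if and only if $4/9\le G\le1/2$.*

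**Proof.** See Appendix A.5. □

### 4.2. Comparison with the Gini index

For $G<2/3$, the estimator $2-1/\mathcal G(\boldsymbol p)$ has the asymptotic variance (Hosking & Wallis, 1987)

$$V_{\mathcal G}=\frac{(1-\rho)(2-\rho)^2(1-\rho+2\rho^2)}{(1-2\rho)(3-2\rho)}.$$

**Proposition 5.** *For the GPD, $V_{\mathcal G}>V_L$ at every $G\in(0,2/3)$.*

**Proof.** See Appendix A.6. □

Table 1 shows the size of the possible gain. At $G=2/5$, the Gini index needs $25/3$ times as many observations as the best index.

**Table 1.** Asymptotic variances for $\rho$.

| $G$ | 1/4 | 1/3 | 2/5 | 4/9 | 1/2 | 3/5 | 5/8 |
|---|---|---|---|---|---|---|---|
| Best statistic, $V$ | 4.00 | 1.00 | 0.25 | 0.56 | 1.00 | 1.78 | 1.96 |
| Best index, $V_L$ | 7.20 | 1.33 | 0.28 | 0.56 | 1.00 | 1.95 | 2.59 |
| Gini index, $V_{\mathcal G}$ | 15.09 | 4.80 | 2.34 | 1.66 | 1.33 | 2.12 | 3.21 |

**Example 3.** For $G<2/5$, an optimal index uses only the largest share:

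$$\hat G=\frac{Np_1-1}{2Np_1-1}.$$

Indeed, let $\theta_N\to\rho<-1/2$ and $Y_i=e^{\theta_NZ_i}$. Then $1/(Np_1)=(1-\bar Y)/(1-\min Y_i)$ and $\min Y_i=o_P(N^{-1/2})$. Therefore, $2-1/\hat G=1-1/\bar Y+o_P(N^{-1/2})$. The delta method gives the variance $(1-\rho)^4\operatorname{Var}Y=V_L$.

**Example 4.** The Lotkaian (Pareto Type I) model has $q_\theta(z)=e^{\theta z}$ and the score $(\log x-\rho)/\rho^2$. For $0<\rho<1/2$, the projection computed for case (i) applies unchanged and gives $V_L\ge\rho^2(1-\rho)^2/(1-2\rho)$. The index $1-Np_N=1-1/\bar X+O_P(1/N)$ attains this variance. It is essentially the moment estimator of Quandt (1966). Thus, for a power law with finite variance, no index improves on the share of the *smallest* item.

## 5. Conclusion

In regular star-ordered families with finite variance, the Pigou–Dalton principle costs no accuracy precisely when the efficient score is convex. For the limit of the Gini-stable process, efficiency is possible exactly when $4/9\le G\le1/2$. Throughout $G<2/3$, the sample Gini index can be improved by the factor $V_{\mathcal G}/V_L$, and any further gain requires giving up the principle.

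These results are asymptotic and assume independent sampling from the model. The optimal indices need not be robust, as Examples 3 and 4 make plain. It would be interesting to find the best index over a neighbourhood of the model.

## Appendix A. Proofs

We use two standard facts.

**(F1)** Suppose that densities $f_{N,j}$ satisfy $\sqrt N(\sqrt{f_{N,j}}-\sqrt f)\to\frac12s_j\sqrt f$ in $L^2(dx)$ for $j=1,2$. Then the total variation distance between their $N$-fold products tends to $2\Phi(\|s_1-s_2\|/2)-1$. This follows from local asymptotic normality (van der Vaart & Wellner, 1996, Lemma 3.10.11).

**(F2)** If a family has score $s$ and $E\phi(X_\theta)^2$ is bounded near $\rho$, then $\partial_\theta E\phi(X_\theta)|_\rho=\langle\phi,s\rangle$. To see this, factor $f_\theta-f$ as a difference of squares and note that $\phi(\sqrt{f_\theta}+\sqrt f)\to2\phi\sqrt f$ weakly in $L^2(dx)$.

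### A.1. Proof of Proposition 1

For a positive nonincreasing vector $\boldsymbol x$, put

$$O_j(\boldsymbol x)=\log\sum_{i\le j}x_i-\log\sum_{i>j}x_i,\qquad1\le j<N.$$

Two vectors are Lorenz-ordered after normalisation exactly when all their $O_j$ are ordered. Let $Z_1>\dots>Z_N$ be an ordered exponential sample and $\boldsymbol x^\theta=(q_\theta(Z_i))_i$.

**(a) Raising $\theta$ gives a uniform margin.** Let $U$ be a compact interval around $\rho$. We claim that for some $\kappa>0$, with probability tending to one,

$$\partial_\theta O_j(\boldsymbol x^\theta)\ge\kappa\quad\text{for all }j\text{ and all }\theta\in U.\tag{5}$$

Let $\nu$ be the probability weights proportional to $x_i^\theta$. The derivative equals $g^+-g^-$, where $g^+$ and $g^-$ are the $\nu$-averages of $g_\theta(Z_i)$ over $i\le j$ and $i>j$. With $\gamma=g_\theta(Z_j)$, we have $g^+\ge\gamma\ge g^-$. Hence,

$$g^+-g^-\ge\sum_i\nu_i|g_\theta(Z_i)-\gamma|\ge\big(g_\theta(2)-g_\theta(1)\big)\min\big(\nu\{Z_i\le1\},\nu\{Z_i\ge2\}\big).$$

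The first factor has a positive minimum on $U$. For the second, use $\nu_i\ge\inf_Uq_\theta(Z_i)/\sum_k\sup_Uq_\theta(Z_k)$ and the law of large numbers. This proves (5).

**(b) A regressive perturbation.** Take a smooth $w\ge0$ supported in $[x_-,x_+]\subset D$. Put $\xi=-w'/f$, extended by zero, and $\tau_N(x)=x+\xi(x)/\sqrt N$. For large $N$, this is an increasing diffeomorphism of $(0,\infty)$. Let $\theta_N\to\rho$ and $\boldsymbol x=\boldsymbol x^{\theta_N}$. Applying $\tau_N$ componentwise, we claim that

$$\min_j\big[O_j(\tau_N\boldsymbol x)-O_j(\boldsymbol x)\big]\ge-o_P(N^{-1/2}).\tag{6}$$

The empirical CDF of $\boldsymbol x$ converges uniformly to the CDF of $X$. Integration by parts gives, uniformly in $u$ and in probability,

$$\frac1N\sum_{x_i\ge u}\xi(x_i)\to w(u)\ge0,\qquad\frac1N\sum_{x_i<u}\xi(x_i)\to-w(u)\le0.$$

Thus, uniformly in $j$, the top sum falls by at most $o_P(\sqrt N)$ and the bottom sum rises by at most $o_P(\sqrt N)$.

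A top sum that changes at all contains every $x_i>x_+$. A bottom sum that changes at all contains every $x_i<x_-$. With probability tending to one, all such sums exceed a fixed positive multiple of $N$. Taking logarithms proves (6).

**(c) The comparison sample.** Fix $\eta>0$, and let $\theta=\theta_{h+d+\eta}$ and $\boldsymbol x^*=\tau_N\boldsymbol x^\theta$. By (5) and (6), with probability tending to one, $O_j(\boldsymbol x^*)\ge O_j(\boldsymbol x^{\theta_{h+d}})$ for all $j$. If $P^*$ is the law of the normalised $\boldsymbol x^*$, monotonicity of $T_N$ gives

$$P_{\theta_{h+d}}(T_N>t_N)\le P^*(T_N>t_N)+o(1).$$

The vector $\boldsymbol x^*$ is an ordered independent sample from $(f_\theta\circ\tau_N^{-1})(\tau_N^{-1})'$. This density equals $f_\theta$ outside $[x_-,x_+]$. On that interval, $f_\theta$ is positive and jointly smooth, so the density is $f_\theta+w''/\sqrt N+O(1/N)$ uniformly. Therefore, (F1) applies with $s_1=(h+d+\eta)s+w''/f$ and $s_2=hs$. Letting $\eta\downarrow0$, we bound the left side of (i) by

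$$2\Phi\big(\tfrac12\|ds+w''/f\|\big)-1.$$

**(d) The best perturbation.** The functions $w''/f$ form a convex cone $\mathcal K$. A function $\phi\in L^2(f)$ has $\langle\phi,k\rangle\ge0$ for all $k\in\mathcal K$ exactly when $\phi''\ge0$ as a distribution, that is, when $\phi\in\mathcal C$. By (1) and the bipolar theorem, $\Pi s-s$ lies in the closure of $\mathcal K$. Also, $\|\Pi s\|^2\le\langle s+k,\Pi s\rangle$ for $k\in\mathcal K$. Hence,

$$\inf_w\|s+w''/f\|=\|\Pi s\|,\tag{7}$$

which proves (i).

**(e) From tests to estimators.** Put $S=\sqrt N(T_N-\rho)$. Use $P(|S-h|<c)\le P(S>h-c)-P(S>h+c)$, and shift $h$ by $2c$ in the first term. This gives

$$\int_{-H}^HP_{\theta_h}(|S-h|<c)\,dh\le2c+\int_{-H}^H\big[P_{\theta_{h+2c}}(S>h+c)-P_{\theta_h}(S>h+c)\big]dh.$$

Divide by $2H$, and apply (i) and the reverse Fatou lemma to obtain (ii). Letting $H\to\infty$ bounds $V_L$. For arbitrary statistics, the same step with (F1) in place of (i) gives $V\ge\|s\|^{-2}$.

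### A.2. Asymptotics of additive statistics

Assume (A) and (B). Let $\phi$ be Lipschitz on $(0,\infty)$ and either convex or $C^1$. Its right derivative $\phi'$ is bounded and is continuous off a countable set. Put

$$A_N=\frac1N\sum_i\phi(mNp_i),\qquad\tilde X_\theta=\frac{mX_\theta}{EX_\theta},\qquad\mu(\theta)=E\phi(\tilde X_\theta),\qquad\Lambda_\theta=\frac{E[\tilde X_\theta\phi'(\tilde X_\theta)]}m.$$

By dominated convergence, $\mu$ is $C^1$ and

$$\mu'(\theta)=E\big[\tilde X_\theta\,\phi'(\tilde X_\theta)\,\big(g_\theta(Z)-\partial_\theta\log EX_\theta\big)\big].\tag{8}$$

This is $m$ times the covariance of $\phi'(\tilde X_\theta)$ and $g_\theta(Z)$ under the law reweighted by $\tilde X_\theta/m$. For convex $\phi$, it is therefore nonnegative, and it is positive unless $\phi$ is affine on the range of $\tilde X_\theta$.

Let $\theta_N\to\theta$, and let $\tilde X_i$ be independent copies of $\tilde X_{\theta_N}$. Up to order, $mNp_i=(1+\delta_N)\tilde X_i$, where

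$$\delta_N=-\frac1{mN}\sum_i(\tilde X_i-m)+o_P(N^{-1/2}).$$

Dominated convergence also gives

$$E\sup_{|\delta|,|\theta'-\theta|\le\varepsilon}\big|\tilde X_{\theta'}\phi'((1+\delta)\tilde X_{\theta'})-\tilde X_\theta\phi'(\tilde X_\theta)\big|\to0\quad\text{as }\varepsilon\to0.$$

Integrating in $\delta$ from $0$ to $\delta_N$ and using the law of large numbers, we obtain

$$A_N-\mu(\theta_N)=\frac1N\sum_i\big[\phi(\tilde X_i)-\mu(\theta_N)-\Lambda_\theta(\tilde X_i-m)\big]+o_P(N^{-1/2}).\tag{9}$$

As functions of $Z$, the summands converge in $L^2$. Hence, $\sqrt N(A_N-\mu(\theta_N))$ has a centred normal limit, whose variance $\sigma^2(\theta)=\operatorname{Var}(\phi(\tilde X_\theta)-\Lambda_\theta\tilde X_\theta)$ is continuous in $\theta$.

Suppose that $\mu'>0$ on a compact interval $U$ around $\rho$. Clip $A_N$ to $\mu(U)$ and apply the inverse of $\mu|_U$. Call the result $T_N^\phi$. It is an index if $\phi$ is convex. Whenever $\theta_N\to\theta\in\operatorname{int}U$, the error $\sqrt N(T_N^\phi-\theta_N)$ has a centred normal limit with the continuous variance $v_\phi(\theta)=\sigma^2(\theta)/\mu'(\theta)^2$.

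Call $\phi$ *balanced* if $E[X\phi'(X)]=0$. For such $\phi$, (8) and (F2) give $\mu'(\rho)=\langle\phi,s\rangle$, where $s$ is the score of any rescaling. If this is positive, then

$$v_\phi(\rho)=\operatorname{Var}\phi(X)\big/\langle\phi,s\rangle^2.\tag{10}$$

In particular, suppose that balanced functions converge in $L^2(f)$ to a centred $\psi$ with $\langle\psi,s\rangle=\|\psi\|^2>0$. Then their variances (10) converge to $\|\psi\|^{-2}$.

### A.3. Proof of Proposition 2

Applied to the scale family, (F2) gives $E[X\phi'(X)]=\langle\phi,s_0\rangle$ for the functions $\phi$ of Appendix A.2. In particular, $\langle x,s_0\rangle=m$, and $\phi-\langle\phi,s_0\rangle x/m$ is always balanced.

The map $u\mapsto\|\Pi u\|^2$ is convex and differentiable, with gradient $2\Pi u$ (Moreau, 1965). Since both $x$ and $-x$ belong to $\mathcal C$,

$$\|\Pi(s+\lambda s_0)\|\ge|\langle s,x\rangle+\lambda m|/\|x\|\to\infty\quad\text{as }|\lambda|\to\infty.$$

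The minimum in (2) thus exists, and it is characterised by the orthogonality of $\psi=\Pi(s+\lambda s_0)$ to $s_0$. Proposition 1 gives $V_L\ge\|\psi\|^{-2}$. Appendix A.2, applied to any strictly convex Lipschitz $\phi$, shows that $V_L<\infty$, so $\psi\ne0$. Also, $E\psi=0$, because $\mathcal C$ contains all constants.

Restrict $\psi$ to compact intervals increasing to $D$, and continue each restriction by supporting lines at its ends. The resulting convex Lipschitz functions $\psi_n$ increase to $\psi$ and converge to it in $L^2(f)$. As $\langle\psi_n,s_0\rangle\to0$, their balanced versions also converge to $\psi$. By (10), $V_L\le\|\psi\|^{-2}$.

Approximating $s_{\rm eff}$ by smooth compactly supported functions and balancing them gives $V=\|s_{\rm eff}\|^{-2}$ in the same way.

If $s_{\rm eff}$ is convex, then $\Pi s_{\rm eff}=s_{\rm eff}\perp s_0$, so $V_L=V$. Otherwise, $1/V_L\le\|\Pi s_{\rm eff}\|^2<\|s_{\rm eff}\|^2$.

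### A.4. Proof of Proposition 3

**Conditions and scores.** Since $q_\theta(z)=\int_0^ze^{\theta u}du$, the function $g_\theta(z)$ is the mean of $u\in(0,z)$ under the weight $e^{\theta u}$. It is strictly increasing in $z$. Both $q_\theta$ and $\partial_\theta q_\theta$ are positive and increase with $\theta$, so (A) holds on $\theta<1$ and (B) on $\theta<1/2$.

Let $\rho\ne0$ and $y=1+\rho x$. Convexity in $x$ and in $y$ are equivalent. After rescaling by $\theta/\rho$, we have $\log(1+\rho X_\theta)=\theta Z$. This exponential scale family has the score

$$s_*=(\log y-\rho)/\rho^2.$$

For $\rho>-1/2$, condition (C) also holds. By Lehmann and Romano (2005, Theorem 12.2.1), it suffices that the root density be absolutely continuous in the parameter, differentiable at the given value for almost every $x$, and have finite continuous Fisher information. Here, at a moving endpoint, the root density vanishes like a power with exponent above $1/2$. The logarithmic derivatives in shape and scale are

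$$\frac Z\theta-\frac{(1+\theta)(1-e^{-\theta Z})}{\theta^2}\qquad\text{and}\qquad\frac{(1+\theta)(1-e^{-\theta Z})}\theta-1.$$

They are $L^2$-continuous on $\theta>-1/2$, with limits $Z^2/2-Z$ and $Z-1$ at zero. This verifies (C).

For $\rho\ne0$, it follows that $s_0$ is a nonzero multiple of $1/y-E(1/Y)$. The scores $s+\lambda s_0$ are then the centred versions of $\ell_b/\rho^2$, $b\in\mathbb R$.

From $EY^a=1/(1-a\rho)$ and its derivatives in $a$, we find for $\rho<1/2$

$$\operatorname{Var}Y=\frac{\rho^2}{(1-\rho)^2(1-2\rho)},\qquad\operatorname{Cov}(\log Y,Y)=\frac{\rho^2}{(1-\rho)^2},\tag{11}$$

and for $\rho>-1/2$

$$\operatorname{Cov}\Big(\ell_b,\frac1Y\Big)=\frac{\rho^2(b-1-2\rho)}{(1+\rho)^2(1+2\rho)},\qquad\operatorname{Var}\ell_b=\frac{\rho^2}{(1+\rho)^2}\Big[\rho^2+\frac{(b-1-2\rho)^2}{1+2\rho}\Big].\tag{12}$$

Also, $\operatorname{Cov}(Y,1/Y)=-\rho^2/(1-\rho^2)$ for $|\rho|<1$.

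We use the cut criterion of Karlin and Novikoff (1963). Suppose that $r$ is orthogonal to the affine functions, nonnegative on an interval $[y_1,y_2]$, and nonpositive elsewhere. Then $\langle r,\phi\rangle\le0$ for all $\phi\in\mathcal C$. This follows by subtracting from $\phi$ its chord through $y_1$ and $y_2$.

**Case (iii) and the efficiency threshold.** Let $\rho>-1/2$. For $\rho\ne0$, (12) shows that $s_{\rm eff}$ corresponds to $b=1+2\rho$ and that $\|s_{\rm eff}\|^{-2}=(1+\rho)^2$. We have

$$\ell_b''(y)=(2b-y)/y^3.$$

For $\rho>0$, the range of $Y$ is $(1,\infty)$, and $s_{\rm eff}$ is not convex. For $\rho<0$, the range is $(0,1)$, and convexity means $2(1+2\rho)\ge1$. At $\rho=0$, the function $s_{\rm eff}=x^2/2-2x+1$ is convex and has norm 1.

By Proposition 2, for $|\rho|<1/2$ we have $V_L=V$ exactly when $-1/4\le\rho\le0$, that is, when $4/9\le G\le1/2$.

**Case (i): $\rho\le-1/2$.** The least-squares residual of the strictly concave function $s_*$ has the sign pattern $-,+,-$. By the cut criterion and (1), $\Pi s_*$ is the least-squares line. By (11),

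$$\Pi s_*=\frac{1-2\rho}{\rho^2}(y-EY),\qquad\|\Pi s_*\|^{-2}=\frac{\rho^2(1-\rho)^2}{1-2\rho}>\rho^2=\|s_*\|^{-2}.$$

This gives the lower bounds on $V_L$ and $V$.

For the upper bounds, let $\chi$ equal $1/y$ for $y\ge\varepsilon$ and its tangent at $\varepsilon$ for $y<\varepsilon$. As a function of $x$, it is convex, Lipschitz and $C^1$. Put $M=E\max(Y,\varepsilon)^{-2}$. Since $\rho\le-1/2$, we have $M\to\infty$ as $\varepsilon\to0$. Moreover,

$$E[X\chi'(X)]=E\frac{1-Y}{\max(Y,\varepsilon)^2}\ge M-\sqrt M,\qquad\|\chi\|^2\le4M.$$

Thus, any fixed Lipschitz $C^1$ function can be balanced by adding a multiple of $\chi$ with norm $O(M^{-1/2})$. For $\Pi s_*$, which decreases in $x$, the multiple is positive, so convexity is preserved. Now (10) gives $V_L$. Applying the same correction to smooth compactly supported approximations of $s_*$ gives $V=\rho^2$.

**The projections $\psi_t$.** Let $0<|\rho|<1/2$. Under the law of $Y$ given $Y>t$, a nonzero continuous residual orthogonal to the affine functions changes sign at least twice. By strict concavity and convexity, the residual of $\log y$ is therefore negative at $t$, and that of $1/y$ is positive. Hence, $b(t)$ exists and is unique, positive and continuous in $t$.

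Let $r$ be $\ell_{b(t)}$ minus its conditional least-squares line. It vanishes at $t$ and at two further points $y_1<y_2$ above $t$ in the range of $Y$. Its second derivative has just one zero, which is simple. By Rolle's theorem, the three zeros of $r$ are simple, there are no others, and $t<2b(t)<y_2$.

Since $r(0+)=+\infty$, the signs to the right of $t$ are $-,+,-$, and $r'(t)<0$. Hence, $\psi_t$ is convex. The difference $\ell_{b(t)}-\psi_t=r\,\mathbf 1_{y>t}$ satisfies the cut criterion and is orthogonal to $\psi_t$. By (1),

$$\psi_t=\Pi\ell_{b(t)}.$$

By Proposition 2, every zero of $C(t)=\operatorname{Cov}(\psi_t,1/Y)$ gives $V_L=\rho^4/\operatorname{Var}\psi_t$.

**Case (ii): $-1/2<\rho<-1/4$.** The function $C$ is continuous because $\Pi$ is. As $t\uparrow1$, the inequalities $t<2b(t)<1$ give $b(t)\to1/2$. Thus, $C(t)\to\operatorname{Cov}(\ell_{1/2},1/Y)$, which is positive by (12).

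As $t\downarrow0$, the least-squares lines of $\log y$ and $1/y$ converge, so $b(t)=O(t\log(1/t))\to0$. Thus, $C(t)\to(1-2\rho)\operatorname{Cov}(Y,1/Y)<0$. Therefore, $C$ has a zero.

**Case (iv): $0<\rho<1/2$.** The unconditional least-squares lines of $\log y$ and $1/y$ have slopes $1-2\rho$ and $-(1-\rho)(1-2\rho)/(1+\rho)$. Their residuals at $y=1$ are $-\rho^2/(1-\rho)$ and $2\rho^2/(1+\rho)$. The residual $r_1$ of $\ell_\beta$ therefore vanishes at 1 for

$$\beta=\frac{1+\rho}{2(1-\rho)},$$

and the corresponding line has slope $1/2-\rho$. From (11) and (12),

$$E\frac{r_1(Y)}Y=\frac{-2\rho^5}{(1+\rho)^2(1-\rho)(1+2\rho)},\qquad Er_1(Y)^2=\frac{2\rho^6}{(1-\rho)^2(1+\rho)(1+2\rho)}.$$

Given $Y>t$, an event of probability $t^{-1/\rho}$, the ratio $Y/t$ has the law of $Y$. Hence, $b(t)=\beta t$ and $r(y)=r_1(y/t)$, so that

$$C(t)=\operatorname{Cov}(\ell_{\beta t},1/Y)-t^{-1-1/\rho}E[r_1/Y],\qquad\operatorname{Var}\psi_t=\operatorname{Var}\ell_{\beta t}-t^{-1/\rho}Er_1^2.$$

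The equation $C(t)=0$ reads

$$\beta t-1-2\rho=-\frac{2\rho^3}{1-\rho}\,t^{-1-1/\rho},$$

which is (4). Substituting it into (12) yields (3). The left side of (4) increases to infinity on $[1,\infty)$, and at $t=1$ it falls short of the right side by $(1+\rho)(1-4\rho^2)$. The root therefore exists and is unique.

**Case (v): $\rho\ge1/2$.** Now $EX^2=\infty$, so every member of $\mathcal C$ is nonincreasing. As $s_*$ is increasing and centred, $\langle s_*,\phi\rangle\le0$ on $\mathcal C$. Thus, $\Pi s_*=0$ and $V_L=\infty$. The bound $V\ge(1+\rho)^2$ is attained by the maximum likelihood estimator of the shape, which is scale invariant and efficient in this regular model (Smith, 1987).

### A.5. Proof of Proposition 4

First, $V_L$ is continuous on $(-\infty,1/2)$. It is upper semicontinuous, because $V_L(\theta)\le v_\phi(\theta)$ near $\rho$ for convex $\phi$, and $v_\phi(\rho)$ can be made arbitrarily close to $V_L(\rho)$.

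For lower semicontinuity, Proposition 1 and (7) give $1/V_L(\theta)\le\|s+w''/f\|^2$, with the score, density and norm taken at $\theta$. We use $s_*$ if $\rho\le-1/2$, and otherwise the score with $\lambda$ fixed at a value optimal for $\rho$. For fixed $w$, the right side is continuous in $\theta$ near $\rho$. At $\rho$, it can be made arbitrarily close to $1/V_L(\rho)$.

Fix $\varepsilon>0$ and compact intervals $K\subset\operatorname{int}K'$ in $(-\infty,1/2)$. Cover $K'$ by the interiors of finitely many compact intervals $U_j$, each carrying an index $T_N^{\phi_j}$ with $v_{\phi_j}\le(1+\varepsilon)V_L$ on $U_j$. Let $(\pi_j)$ be a continuous partition of unity on $K'$ with $\operatorname{supp}\pi_j\subset\operatorname{int}U_j$. Define

$$\Psi_N(u)=\sum_j\pi_j(u)\big(T_N^{\phi_j}-u\big),\qquad T_N=\max\{u\in K':\Psi_N(u)\ge0\},$$

with $T_N=\min K'$ if the set is empty. This is a nondecreasing Borel function of indices, and hence an index.

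Let $\theta_N\to\theta\in K$. The functions $\mu$ of Appendix A.2 are nondecreasing, so $T_N^{\phi_j}$ tends in probability to the point of $U_j$ nearest to $\theta$. Thus, $\Psi_N$ converges uniformly to a continuous function with the sign of $\theta-u$. It follows that $T_N\to\theta$ in probability, and that $\Psi_N(T_N)=0$ with probability tending to one. On that event,

$$\sqrt N(T_N-\theta_N)=\sum_j\pi_j(T_N)\sqrt N\big(T_N^{\phi_j}-\theta_N\big).$$

Only the terms with $\theta\in\operatorname{supp}\pi_j$ contribute in the limit. By (9), they are jointly asymptotically normal. By Minkowski's inequality, the limit is centred normal with variance at most $(1+\varepsilon)V_L(\theta)$.

This holds along every convergent sequence in $K$. By compactness and the continuity of $V_L$, for all large $N$, all $\theta\in K$ and all $c>0$,

$$P_\theta\big(\sqrt N|T_N-\theta|<c\big)\ge2\Phi\Big(c\big/\sqrt{(1+\varepsilon)V_L(\theta)}\Big)-1-\varepsilon.$$

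Take $\varepsilon_n\downarrow0$ and $K_n\uparrow(-\infty,1/2)$. Choose increasing $N_n$ beyond which the $n$-th construction satisfies this inequality, and use that construction for $N_n\le N<N_{n+1}$. The resulting sequence attains $V_L$ at every $\rho<1/2$. The last assertion follows from Proposition 3.

### A.6. Proof of Proposition 5

The sample Gini index is a ratio of U-statistics. By the Hoeffding projection, $V_{\mathcal G}=\|\phi\|^2$, where

$$\phi(x)=\frac{E|x-X|-Gx-Gm}{mG^2}.$$

This function is convex, with $\phi''$ proportional to $f$. Let $s$ be a score for which $V_L=\|\Pi s\|^{-2}$. Applying (F2) to the mean and to the mean difference of two independent copies gives $\langle\phi,s\rangle=1$. By (1),

$$1\le\langle\phi,\Pi s\rangle\le\|\phi\|\,\|\Pi s\|.$$

Equality would force $(\Pi s)''$ to be proportional to $f$. In cases (i), (ii) and (iv), this derivative vanishes on an interval. In case (iii) with $\rho<0$, it is proportional to $(2b-y)/y^3$ with $b\ge1/2$, whereas $f$ is a power of $y$. At $\rho=0$, it is constant, whereas $f=e^{-x}$. Hence, $V_{\mathcal G}>V_L$.
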